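# On Polya and Putinar's Representations over the Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact sums of squares (SOS) certificates are computed over the rationals, with denominators that depend on the input polynomial. We ask whether raising the degree can remove these denominators.

For a positive definite integer form $f$, we prove that some product $f\,(X_1^2+\dots+X_n^2)^D$ is a sum of squares of integer polynomials if and only if $f$ is a square modulo 2. For fixed $n$, each bit of precision of a Gram matrix costs a bounded number of multiplications. For Putinar's representations, we prove a local-global principle over $\mathbb Z$. It implies that on small sets a single denominator serves all positive integer polynomials. This denominator is 2 for subsets of $(-1,1)^n$, and its least value on $[-1,1]^n$ is $2^{n+O(\log n)}$. On $[-a,a]^n$, it exists if and only if $a<2$.

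## 1. Introduction

Set $X=(X_1,\dots,X_n)$, $A:=\mathbb Z[X]$ and $G_n:=X_1^2+\dots+X_n^2$. We want to certify that $f\in A$ is positive, either on the unit sphere when $f$ is a form, or on a compact set $S$ given by $g_1\ge0,\dots,g_m\ge0$ with $g_j\in A$.

In the first case, Reznick [19] proved that $fG_n^D$ is SOS for large $D$. Following [12], we call this a Polya representation. In the second case, under an archimedean hypothesis, Putinar [18] proved that $f=\sigma_0+\sum_j\sigma_jg_j$ with all $\sigma_j$ SOS.

These certificates have real coefficients. Powers [17] obtained rational Putinar representations after adding a ball constraint, and Peyrl and Parrilo [16] computed rational SOS decompositions by rounding and projection. Magron and Safey El Din [12] compute both kinds of representation over $\mathbb Q$. They perturb $f$, factor an approximate Gram matrix, and absorb the rounding errors in the perturbation. For Putinar's representations they assume $S\subseteq[-1,1]^n$ and append constraints $1-X^{2\alpha}\ge0$. Their complexity estimates, which we do not use, were revised in [13]. Later work on rational certificates includes [2, 5, 7].

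In all these results the denominators depend on $f$. The same holds for Jacobi's representation theorem [8]: over $\mathbb Z$, it certifies $Nf$ for an unspecified integer $N$.

Yet a denominator can sometimes be exchanged for degree. Take $f=1-3X_1^2$ and $g=2-7X_1^2$. A representation $f=\sigma_0+cg$ of degree 2 requires $3/7\le c\le1/2$, whereas
$$f=(1+3X_1^2)(1-3X_1^2)^2+X_1^4+X_1^6+(2X_1^2)^2\,g .$$
Is such an exchange always possible? If not, is there at least a denominator independent of $f$?

The closest arithmetic results concern a fixed lattice, where there is no degree to raise. Mordell [15] showed that the quadratic form $E_6$ is not a sum of squares of integer linear forms, and the denominators needed for quadratic forms are studied in [3, 4]. Rings of algebraic integers are treated in [9, 22]. To our knowledge, the two questions above have not been considered.

*Main contributions.* Section 3 gives two criteria for being a sum of squares with integer coefficients.

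In Section 4, we show that parity is the only obstruction to an integer Polya representation (Theorem 4.2). In particular, $2f$ always has one. Suppose that a form of degree $2K$ meets the parity condition and has a Gram matrix with eigenvalues in $[2^{-b},2^b]$. Then $O(n^2b+n^3\log(nK))$ multiplications by $G_n$ suffice (Theorem 4.1). The cost is thus logarithmic in the size of the perturbation used in [12].

In Section 5, we reduce the existence of an integer Putinar representation to a congruence (Theorem 5.2). We then obtain denominators independent of $f$, together with lower bounds (Theorems 5.4 and 5.5).

- If $S\subseteq(-1,1)^n$, the denominator 2 suffices.
- If $S\subseteq[-1,1]^n$, as in [12], a denominator $O(n2^n)$ suffices. The cube itself requires more than $2^{n-2}$.
- Some denominator suffices if $S$ lies in a box with sides shorter than 4. The constant 4 is optimal.

Several ideas come from approximation by integer polynomials, surveyed in [6]. We borrow Kantorovich's use of large binomial coefficients and the constructions of Kakeya, Fekete and Robinson [20]. Theorem 5.2 is an arithmetic counterpart of Scheiderer's local-global principle [21].

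## 2. Preliminaries

Logarithms are in base 2 unless indicated, and constants in $O(\cdot)$ are absolute. We put $\mathbb N^n_k:=\{\alpha\in\mathbb N^n:|\alpha|\le k\}$. For a form $f$, let $f_{\min}$ and $f_{\max}$ be its extreme values on the unit sphere, and let $\varepsilon(f):=f_{\min}/f_{\max}$.

An *integer SOS* is a sum of squares of elements of $A$. A polynomial $f=\sum f_\gamma X^\gamma\in A$ is a square modulo 2 exactly when $f_\gamma$ is even for all $\gamma\notin(2\mathbb N)^n$. Every integer SOS has this property. A quadratic form is *integral* if its symmetric matrix has integer entries. Inequalities between quadratic forms are pointwise.

A *quadratic module* is a set $M\subseteq A$ that contains 1 and is closed under addition and under multiplication by squares. Let $S(M)\subseteq\mathbb R^n$ be the set where all its elements are non-negative. The module generated by $g_1,\dots,g_m$ consists of the polynomials $\sigma_0+\sum\sigma_jg_j$ in which all $\sigma_j$ are integer SOS.

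We call $M$ *archimedean* if $c(c'-G_n)\in M$ for some positive integers $c,c'$. This holds when the generators include a ball constraint, as in [17], or the polynomials $1-X_i^2$, as in [12]. Applying Jacobi's theorem to the module $\mathbb Q_{>0}M$ of $\mathbb Q[X]$ gives the following.

**Theorem 2.1** ([8], [14, Theorem 5.4.4]). *If $M$ is archimedean and $f\in A$ is positive on $S(M)$, then $Nf\in M$ for some integer $N\ge1$.*

We need three more published results.

**Theorem 2.2** ([19, Theorem 3.12]). *If $f$ is a real positive definite form of degree $d$, then $fG_n^D$ is a real SOS for every $D\in\mathbb N$ with $D\ge\frac{nd(d-1)}{(4\ln2)\,\varepsilon(f)}-\frac{n+d}2$.*

**Theorem 2.3** ([10]). *If a real form $s$ of degree $K$ satisfies $|s|\le1$ on the unit sphere, then $|s_\alpha|\le K!/\alpha!$ for all $\alpha$.*

Let $F=\sum s_i^2$ have degree $2K$ and Gram matrix $B$. Applying Theorem 2.3 to $\sum u_is_i$ for unit vectors $u$ gives $B_{\alpha\alpha}\le(K!/\alpha!)^2F_{\max}$. Hence
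$$\operatorname{Tr}B\le n^{2K}F_{\max}.\tag{1}$$

**Theorem 2.4** ([11, 23]). *If $W$ is an $r\times r$ matrix with entries in $[-1,1]$ and $x\in\mathbb R^r$, then some $z\in\mathbb Z^r$ satisfies $\|W(x-z)\|_\infty=O(\sqrt r)$.*

## 3. Integer SOS representations

### 3.1 Algorithm `intchol`

Our first tool is a Cholesky factorization with integer output. Each pivot is split among several squares, and each square compensates for the rounding error of the previous one.

Every integer $p\ge1$ can be written with integers $a_k$ as
$$p=a_1^2+\dots+a_t^2,\qquad a_t=1,\qquad a_{k+1}\le a_k\le2a_{k+1},\qquad t\le5+\log_4p.\tag{2}$$
Indeed, take the largest $u$ with $1+4+\dots+4^u\le p$. The remainder is a sum of four squares of integers in $[0,2^{u+1})$. Sort the non-zero ones together with $1,2,\dots,2^u$.

Fix real linear forms $\ell_i\in x_i+\operatorname{span}(x_{i+1},\dots,x_r)$ for $1\le i\le r$. A *$j$-correction* is a form $\sum_{i>j}\theta_i\ell_i$ with $|\theta_i|\le1/2$. Any real linear form in $x_{j+1},\dots,x_r$ acquires integer coefficients after adding a suitable $j$-correction: choose $\theta_{j+1},\dots,\theta_r$ in this order. This is Babai's nearest plane rounding [1].

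> **Algorithm `intchol`.** The input is an integral quadratic form $Q$ in $x_1,\dots,x_r$ and the forms $\ell_i$. Set $Q_1:=Q$. For $j=1,\dots,r$:
>
> 1. Let $p_j$ be the coefficient of $x_j^2$ in $Q_j$, and let $y_j:=\frac1{2p_j}\,\partial Q_j/\partial x_j$.
> 2. Write $p_j$ as in (2). Set $a_0:=0$ and $\xi_0:=0$.
> 3. For $k=1,\dots,t-1$, choose a $j$-correction $\xi_k$ such that $v_k:=a_ky_j-\frac{a_{k-1}}{a_k}\xi_{k-1}+\xi_k$ has integer coefficients.
> 4. Set $v_t:=p_jy_j-\sum_{k<t}a_kv_k$.
> 5. Output $v_1,\dots,v_t$, and set $Q_{j+1}:=Q_j-\sum_kv_k^2$.

### 3.2 Correctness

**Proposition 3.1.** *Let $Q$ be integral, with $Q\ge\sum_iH_i\ell_i^2$ and all $H_i>0$. Put $T_j:=5+\log_4Q_{jj}$, where $Q_{jj}$ is the coefficient of $x_j^2$ in $Q$. If*
$$\sum_{1\le j<i\le r}\frac{T_j}{H_i}<\frac49,\tag{3}$$
*then `intchol` writes $Q$ as a sum of squares of integer linear forms.*

*Proof.* We show by induction that $Q_j$ is an integral form in $x_j,\dots,x_r$ and that
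$$Q=\sum_{k<j}(p_ky_k^2+E_k)+Q_j,\qquad0\le E_k\le\frac94\,T_k\Big(\sum_{i>k}H_i^{-1}\Big)Q.$$

By (3), the form $Q-\sum_{k<j}E_k$ is positive definite. Restricting it to $y_1=\dots=y_{j-1}=0$ shows that $Q_j$ is positive definite in $x_j,\dots,x_r$. Since also $Q_j\le Q$, we get $1\le p_j\le Q_{jj}$. Thus iteration $j$ is well defined and $t\le T_j$. The form $p_jy_j$ has integer coefficients, so $v_t$ does too.

Put $\xi_t:=0$ and $\rho_k:=v_k-a_ky_j$. Telescoping and $a_t=1$ give
$$\rho_k=\xi_k-\frac{a_{k-1}}{a_k}\xi_{k-1}\quad(1\le k\le t),\qquad\sum_ka_k\rho_k=0.$$
Hence $\sum v_k^2=p_jy_j^2+E_j$ with $E_j:=\sum\rho_k^2$. Neither $Q_j-p_jy_j^2$ nor $E_j$ involves $x_j$, so $Q_{j+1}$ does not.

Since $a_{k-1}/a_k\le2$, we have $E_j\le9\sum\xi_k^2$. By Cauchy–Schwarz, $\xi_k^2\le\frac14\big(\sum_{i>j}H_i^{-1}\big)Q$. This completes the induction, and $Q_{r+1}=0$. ∎

### 3.3 The discrete cube

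Let $R_k:=\mathbb Z[X_1,\dots,X_k]/(X_1^2-1,\dots,X_k^2-1)$. We view its elements both as multilinear polynomials and as functions on $\{\pm1\}^k$.

**Proposition 3.2.** *There is an absolute constant $C$ with the following property. If $\phi\in R_k$ has even non-constant coefficients and $\phi\ge Ck2^k$ on $\{\pm1\}^k$, then $\phi$ is a sum of squares in $R_k$.*

*Proof.* The case $k=0$ is clear, and subtracting squares preserves the parity hypothesis. By induction, it suffices to remove the dependence on $X_k$ by subtracting squares, while lowering $\min\phi$ by $O(k2^k)$.

Write $\phi=\phi_0+2X_k\psi$ with $\phi_0,\psi\in R_{k-1}$. Then $\min\phi$ is the minimum of the function $\mu:=\phi_0-2|\psi|$. Subtracting $(a+X_kb)^2$, with $a,b\in R_{k-1}$, replaces $(\phi_0,\psi)$ by $(\phi_0-a^2-b^2,\ \psi-ab)$. By Theorem 2.4, every real function on $\{\pm1\}^{k-1}$ is uniformly within $\Delta:=c\,2^{k/2}$ of an element of $R_{k-1}$, where $c\ge1$ is absolute. We proceed in three stages.

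First, while $|\psi(p)|\ge4^{k-1}$ at some point $p$, take $a=\prod_{i<k}(1+p_iX_i)$ and $b=\operatorname{sgn}(\psi(p))\,a$. This lowers $|\psi(p)|$ by $4^{k-1}$ and changes neither $\mu$ nor the other values of $\psi$. We reach $|\psi|\le4^k$.

Second, put $\omega:=\sqrt{|\psi|/2}$. Choose $a$ within $\Delta$ of $\omega$, and $b$ within $\Delta$ of $\operatorname{sgn}(\psi)\,\omega$.

- Where $\omega\ge4\Delta$, we have $ab/\psi\in[\frac9{32},\frac{25}{32}]$. So $|\psi|$ is multiplied by at most $3/4$, and $\mu$ drops by $(|a|-|b|)^2\le4\Delta^2$.
- Elsewhere $|a|,|b|\le5\Delta$. So the new $|\psi|$ is at most $57\Delta^2$, and $\mu$ drops by at most $100\Delta^2$.

After $O(k)$ repetitions, $|\psi|\le57\Delta^2$ everywhere.

Third, let $J:=\lceil\log\Delta\rceil$. For $j=J,\dots,1$, choose $b_j\in R_{k-1}$ within $\Delta$ of $2^{-j}(\psi-\sum_{i>j}2^ib_i)$. Define $b_0$ by $\psi=\sum_{j=0}^J2^jb_j$. Then $|b_J|\le58\Delta$, and $|b_j|\le3\Delta$ for $j<J$. Subtracting all the squares $(2^j+X_kb_j)^2$ makes $\psi$ zero and lowers $\phi_0$ by $O(k\Delta^2)$.

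The total loss is $O(k\Delta^2)=O(k2^k)$. ∎

## 4. Integer Polya's representations

Throughout this section $n\ge2$. The coefficients of $G_n^D$ are large except near the vertices of its Newton polytope, so they amplify a small perturbation away from these vertices. Near the $i$-th vertex we use a different fact: a positive definite integer form takes a value at least 1 at the $i$-th coordinate vector.

**Theorem 4.1.** *Let $F\in A$ be a form of degree $2K\ge2$ which is a square modulo 2. Assume that it has a Gram matrix $B$, indexed by all monomials of degree $K$, with eigenvalues in $[2^{-b},2^b]$, where $b\ge1$. Then $FG_n^D$ is an integer SOS whenever*
$$D\ge256\,n^2\big(b+6+2n\log(K+D+1)\big).\tag{4}$$
*In particular, this holds for some $D=O(n^2b+n^3\log(nK))$.*

*Proof.* Put $\lambda:=\lfloor D/(256n^2)\rfloor$ and $L:=6+b+\log(nD)$. By (4),
$$2^\lambda\ge2^{b+5}(K+D+1)^{2n},\qquad D\ge256\,n^2L.\tag{5}$$

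*Step 1: reduction to one vertex.* Write $G_n^D=\sum_i\Gamma_i$, assigning each term to one index $i$ at which its exponent is largest. It suffices to treat each $F\Gamma_i$. Set $X_i=1$ and let $Y$ denote the other variables. Then $\Gamma_i=\sum_{\beta\in\mathcal B}w_\beta Y^{2\beta}$, where the $w_\beta\ge\binom D{|\beta|}$ are multinomial coefficients.

The set $\mathcal B$ contains $\mathbb N_\lambda^{n-1}$, and $D-|\beta|\ge D/n\ge\lambda$ for all $\beta\in\mathcal B$. Therefore
$$w_\beta\ge(D/|\beta|)^{|\beta|}\quad(1\le|\beta|\le\lambda),\qquad w_\beta\ge4^{\min(|\beta|,\lambda)}\quad(\beta\in\mathcal B).\tag{6}$$

Let $\mathcal A:=\mathcal B+\mathbb N_K^{n-1}$, of cardinality $r\le(K+D+1)^{n-1}$. Take variables $x_\alpha$ for $\alpha\in\mathcal A$, ordered by increasing $|\alpha|$. A quadratic form in them *represents* the polynomial obtained by substituting $Y^\alpha$ for $x_\alpha$.

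*Step 2: a real Gram matrix.* View $B$ as a quadratic form. Let $B^\beta$ be its shift under $x_\gamma\mapsto x_{\gamma+\beta}$. Then $Q^0:=\sum_\beta w_\beta B^\beta$ represents $P:=F\Gamma_i$.

The entry $B_{00}$ is the constant term of $F$, hence a positive integer. Completing the square gives $B\ge\ell_0^2$, where $\ell_0:=\sum_\gamma(B_{0\gamma}/B_{00})x_\gamma$. Let $\ell_\alpha$ be the shift of $\ell_0$ by $\alpha$ if $|\alpha|\le\lambda$, and let $\ell_\alpha:=x_\alpha$ otherwise. These forms are triangular as in Section 3.1, and
$$Q^0\ge\sum_{|\alpha|\le\lambda}w_\alpha\ell_\alpha^2,\qquad Q^0\ge2^{-b}\sum_{\alpha\in\mathcal A}4^{\min(|\alpha|,\lambda)}x_\alpha^2.\tag{7}$$
The second bound follows from (6), because each $\alpha\in\mathcal A$ lies in $\beta+\mathbb N_K^{n-1}$ for some $\beta\in\mathcal B$ with $|\beta|\ge\min(|\alpha|,\lambda)$. Moreover $\sum_{|\beta|=j}w_\beta\le(nD)^j$, so
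$$Q^0_{\alpha\alpha}\le2^{b+1}(nD)^{|\alpha|}.\tag{8}$$

*Step 3: an integer Gram matrix.* Consider any form representing $P$, and fix $\gamma$. Its entries indexed by ordered pairs with $\alpha+\alpha'=\gamma$ sum to the integer $P_\gamma$, which is even unless $\gamma\in2\mathcal A$.

These entries can be made integers by adding symmetric numbers $\theta_{\alpha\alpha'}\in[-1,1]$ of sum zero. To do so, list the entries above the diagonal, round their partial sums to nearest integers, and take differences. If there is no diagonal entry, the total $P_\gamma/2$ is preserved. Otherwise, compensate on the diagonal entry. For $\gamma=0$ nothing needs to be added.

Starting from $Q^0$, process the exponents $\gamma$ by increasing degree.

- If $|\gamma|\le\lambda$, add $\sum\theta_{\alpha\alpha'}\ell_\alpha\ell_{\alpha'}$.
- If $|\gamma|>\lambda$, add $\sum\theta_{\alpha\alpha'}x_\alpha x_{\alpha'}$.

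In either sum all the products represent the same polynomial, so the sum represents zero. Apart from the intended entries, it changes only entries with $|\alpha+\alpha'|>|\gamma|$. We therefore end with an integral form $Q=Q^0+E+E'$ representing $P$, where $E$ and $E'$ collect the two kinds of correction.

There are at most $n^j$ exponents of degree at most $j$. By (6),
$$\sum_{1\le|\alpha|\le\lambda}w_\alpha^{-1/2}\le\sum_{j=1}^\lambda(n^2j/D)^{j/2}\le\sum_{j\ge1}16^{-j}=\frac1{15}.$$
The first bound in (7) gives $|\ell_\alpha|\le(Q^0/w_\alpha)^{1/2}$. Since $\theta_{00}=0$, it follows that $|E|\le((16/15)^2-1)\,Q^0\le Q^0/4$.

The second bound in (7) gives $|x_\alpha x_{\alpha'}|\le2^{b-\lambda}Q^0$ when $|\alpha+\alpha'|>\lambda$. So $|E'|\le r^22^{b-\lambda}Q^0\le Q^0/4$ by (5). Hence $Q^0/2\le Q\le2Q^0$.

*Step 4: factorization.* Averaging the bounds (7) yields $Q\ge\sum H_\alpha\ell_\alpha^2$, where $H_\alpha=w_\alpha/4$ for $|\alpha|\le\lambda$ and $H_\alpha=2^{2\lambda-b-2}$ otherwise. By (8), $T_\alpha\le L\max(1,|\alpha|)$.

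We check (3) using (5) and (6). The terms whose denominator has an index of degree $j\le\lambda$ contribute at most
$$\sum_{j=1}^\lambda n^{2j}\cdot jL\cdot4(j/D)^j\le\frac{4n^2L}D\sum_{j\ge1}j^2\,256^{1-j}\le\frac5{256}.$$
The other terms contribute at most $r^2(K+D)L\,2^{b+2-2\lambda}\le1/8$. Proposition 3.1 thus applies. Substituting $Y^\alpha X_i^{K+D-|\alpha|}$ for $x_\alpha$ writes $F\Gamma_i$ as an integer SOS. ∎

**Theorem 4.2.** *Let $f\in A$ be a positive definite form of degree $d\ge2$, with coefficients of bit size at most $\tau$. Then $fG_n^D$ is an integer SOS for some $D$ if and only if $f$ is a square modulo 2.*

*In that case, let $D_0$ be such that $(f-\frac12f_{\min}G_n^{d/2})\,G_n^{D_0}$ is a real SOS. One can take*
$$D=O\Big(n^2\big(\tau+\log\tfrac1{\varepsilon(f)}+(n+d+D_0)\log n\big)\Big).$$
*In particular, one can take $D=O\big(n^2\tau+n^3d^2\log n/\varepsilon(f)\big)$.*

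*Proof.* If $fG_n^D$ is an integer SOS, it is a square in $\mathbb F_2[X]$. So is $G_n\ne0$, hence so is $f$ by unique factorization.

Conversely, let $F:=fG_n^{D_0}$ and $K:=d/2+D_0$. The form $G_n^K$ has a diagonal Gram matrix with diagonal entries at least 1. Thus $F$ has a Gram matrix with eigenvalues at least $f_{\min}/2$. We have $f_{\min}\ge\varepsilon(f)$ because $f_{\max}\ge1$. By (1), the eigenvalues are at most $n^{2K}f_{\max}\le2^\tau n^{2K+d}$.

Theorem 4.1 applies with $b=O(\tau+\log\frac1{\varepsilon(f)}+K\log n)$. Since $n\log(nK)\le2n\log n+K$, the first bound follows. By Theorem 2.2 we may take $D_0=\lceil nd^2/\varepsilon(f)\rceil$, which gives the second. ∎

**Example 1.** Mordell's form $E_6$ is positive definite and integral, but it is not an integer SOS [15]. By Theorem 4.2, some $E_6\,G_6^D$ is one. Positive definiteness is essential here. If $E_6\,G_7^D$ were an integer SOS, then setting $X_7=1$ and taking the terms of lowest degree would make $E_6$ an integer SOS.

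## 5. Integer Putinar's representations

Let $M\subseteq A$ be an archimedean quadratic module and $S:=S(M)$. An integer $N\ge1$ is a *uniform denominator* of $M$ if $Nf\in M$ for every $f\in A$ positive on $S$.

### 5.1 A local-global principle

We begin with an integer version of the absorption step of [12].

**Lemma 5.1.** *Let $u,h\in M+2A$, with $u$ positive on $S$. Then $Nu+h\in M$ for all large integers $N$.*

*Proof.* By Theorem 2.1, $N_0u\in M$ for some $N_0\ge1$. Write $h=\sigma+2a$ with $\sigma\in M$. Take a positive multiple $K$ of $N_0$ such that $Ku-1-a^2>0$ on $S$. Then take $c\ge1$ with $c(Ku-1-a^2)\in M$. We get
$$cKu+h=c(Ku-1-a^2)+(c-1)(1+a^2)+(1+a)^2+\sigma\in M.$$
Adding copies of $N_0u$ covers all large multiples of $N_0$. Applying this to $h+ju$, for $0\le j<N_0$, covers all large $N$. ∎

Call an ideal $I$ of $A$ *small* if it has generators $q_1,\dots,q_l$ such that, for each $i$, we have $|q_i|<1$ on $S\cap\{q_1=\dots=q_{i-1}=0\}$.

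**Theorem 5.2.** *Let $I$ be a small ideal and let $f\in A$ be positive on $S$.*

1. *One has $f\in M$ if and only if $f\in M+2I^2$.*
2. *Let $s\in A$ be invertible modulo $I$. If $f\in s^2+M+2I$, then $f\in M$. If $f\in s^2+M+I$, then $2f\in M$.*

*Proof.* Suppose first that $|q|<1$ on $S$ and that $f=\sigma+2q^2h$ with $\sigma\in M$. Put $w:=1-q^2$. This polynomial is positive on $S$ and is a square modulo 2. Hence $f$ and $wf$ are positive on $S$ and lie in $M+2A$. For a large even $D$, expand
$$f=f\,(q^2+w)^D=\sum_{j=0}^D\binom Djq^{2j}w^{D-j}f.$$
For $2\le j\le D-2$, the $j$-th term is a square times $\binom Djf$ or $\binom Djwf$. Since $\binom Dj\ge D$, it lies in $M$ by Lemma 5.1. The remaining four terms add up to
$$q^{2D-2}\big(Dwf+q^2f\big)+w^D\sigma+q^2w^{D-2}\big(Dwf+2hw^2\big).$$
Both brackets lie in $M$ by Lemma 5.1. Hence $f\in M$.

In general, let $M_i:=M+2(q_1^2,\dots,q_i^2)$. This is an archimedean module with $S(M_i)=S\cap\{q_1=\dots=q_i=0\}$. By the case just treated, $f\in M_i$ implies $f\in M_{i-1}$. Thus $f\in M_l$ implies $f\in M$.

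The set $\{a\in A:-a^2\in M_l\}$ is an ideal, because $-(a+b)^2=(a-b)^2-2a^2-2b^2$. It contains each $q_i$, hence $I$. For $a,b\in I$, it follows that $2ab=(a+b)^2-a^2-b^2\in M_l$. So $2I^2\subseteq M_l$, which proves (1).

For (2), let $ss'\equiv1$ modulo $I$, and let $h\in I$. Then
$$s^2+2h=(s+s'h)^2-(s'h)^2+2(1-ss')h\in M_l.$$
This proves the first claim. The second follows by applying the first to $2f$. ∎

### 5.2 Uniform denominators

The next lemma is classical. Part (1) is due to Kakeya and Fekete (see [6]), and part (2) is Robinson's construction [20]. We recall the short proofs.

**Lemma 5.3.** *Let $J$ be a compact interval of length $4\rho>0$.*

1. *If $\rho<1$, some monic $q\in\mathbb Z[x]$ satisfies $|q|<1$ on $J$.*
2. *If $\rho>1$, there is a monic $h\in\mathbb Z[x]$ of degree $e\ge1$ such that $h-y$ has $e$ distinct roots in $J$ for every $y\in[-2,2]$.*

*Proof.* Let $C_j$ be the monic Chebyshev polynomial of degree $j$ for $J$, so that $|C_j|\le2\rho^j$ on $J$.

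(1) Choose $l\ge1$ with $\sum_{j\ge l}2\rho^j<1/3$. For each $e>l$, some $P_e=C_e+\sum_{l\le j<e}\theta_jC_j$ with $|\theta_j|\le1/2$ has integer coefficients in all degrees at least $l$. By compactness, there are $e>e'$ such that the lower coefficients of $P_e$ and $P_{e'}$ are as close as we wish modulo 1. Then $P_e-P_{e'}$ is within $1/3$ on $J$ of a monic integer polynomial $q$.

(2) Shrink $J$ so that its center $c$ and $\rho>1$ are rational. Choose $l$ with $\rho^l(\rho-1)\ge1$. We have $C_e=z^e+(\rho^2/z)^e$, where $z+\rho^2/z=x-c$ and $z=x(1+c_1/x+\cdots)$ has rational coefficients.

For $1\le i\le l<e$, the coefficient of $x^{e-i}$ in $C_e$ is therefore a rational polynomial in $e$ without constant term. Take $e$ so divisible that these $l$ coefficients are integers, and so large that $\rho^e>2$. Adding a suitable $\sum_{j<e-l}\theta_jC_j$ with $|\theta_j|\le1/2$ gives a monic $h\in\mathbb Z[x]$ with $|h-C_e|\le\rho^e$ on $J$. At the $e+1$ extrema of $C_e$, the polynomial $h$ alternates in sign and $|h|>2$. ∎

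**Theorem 5.4.**

1. *If $S\subseteq(-1,1)^n$, then $M$ contains every $f\in A$ which is positive on $S$ and is a square modulo 2. In particular, 2 is a uniform denominator.*
2. *If $S\subseteq[-1,1]^n$, then $M$ has a uniform denominator $N=O(n2^n)$.*
3. *If $S$ lies in a product of compact intervals of length less than 4, then $M$ has a uniform denominator.*

*Proof.* Let $f\in A$ be positive on $S$.

(1) The ideal $I:=(X_1,\dots,X_n)$ is small. The parity hypothesis gives $f\in f(0)+M+2I$. If $0\in S$, then $f(0)\ge1$. Otherwise $\sigma(0)<0$ for some $\sigma\in M$, so $M+2I$ contains the negative integer $2\sigma(0)$ and hence all integers. In both cases $f\in1+M+2I$, and Theorem 5.2 applies.

(2) The ideal $I:=(X_1^3-X_1,\dots,X_n^3-X_n)$ is small. It is the vanishing ideal in $A$ of the grid $\{-1,0,1\}^n$.

For each grid point $p\notin S$, pick $\sigma_p\in M$ with $\sigma_p(p)<0$. Pick also $\pi_p\in A$ which is non-zero at $p$ and vanishes on the rest of the grid. For a large integer $K$, the polynomial $f':=f-K\sum_p\sigma_p\pi_p^2$ is at least 1 on the grid.

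The ideals $(X_i)$ and $(X_i^2-1)$ are comaximal, so $A/I$ is a product of rings $R_k$ with $k\le n$. Let $N'$ be the least even integer with $N'\ge Cn2^n+1$. By Proposition 3.2, $N'f'-1$ is a sum of squares in each factor, hence in $A/I$. Thus $N'f\in1+M+I$, and Theorem 5.2 gives $2N'f\in M$.

(3) Take $q_i\in\mathbb Z[X_i]$ from Lemma 5.3(1) for the $i$-th interval, and let $\tilde q_i$ be its squarefree part. The generators $q_1,\dots,q_n,\tilde q_1,\dots,\tilde q_n$ show that $I:=(\tilde q_1,\dots,\tilde q_n)$ is small. The ring $R:=A/I$ is an order in a product of number fields $K_j$, with idempotents $e_j$. Let $\bar M$ be the image of $M$ in $R$.

Each point of $Z:=S(M+I)$ is a real embedding of one $K_j$. Let $P_j\subseteq K_j\otimes\mathbb R$ be the open convex cone of elements positive at the points of $Z$ belonging to $K_j$. If $a\in P_j\cap K_j$, then $a=e_j^2(a+1-e_j)$, and the last factor is positive on $Z$. By Theorem 2.1 for $M+I$, a positive multiple of $a$ lies in $\bar M$.

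We now reduce by units. Let $f_j$ be the component of $f$ in $K_j$. If $f_j\ne0$, put $\lambda_j:=|\mathrm{Norm}(f_j)|^{1/[K_j:\mathbb Q]}\ge1$. If $f_j=0$, put $\lambda_j:=1$; in this case $P_j=K_j\otimes\mathbb R$.

The group $R^\times$ has finite index in the product of the unit groups of the $K_j$. By Dirichlet's unit theorem, there is an integer $c\ge1$, independent of $f$, with the following property. For some $s\in R^\times$, all conjugates of each non-zero component $f'_j$ of $f':=s^{-2}f$ have absolute value in $[\lambda_j/c,\,c\lambda_j]$.

Consequently $(f'_j-\frac1{2c}e_j)/\lambda_j$ lies in a compact subset of $P_j$ independent of $f$. This subset is contained in the convex hull of finitely many points of $P_j\cap K_j$. Hence $2cf'-1$ lies in the real cone spanned by a fixed finite subset of $\bar M$. By Carathéodory's theorem and Cramer's rule, a fixed integer $N'\ge1$ satisfies $N'(2cf'-1)\in\bar M$.

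Thus $2cN'f\in s^2+\bar M$ in $R$. Theorem 5.2 gives $4cN'f\in M$. ∎

**Example 2.** Let $M$ be generated by $1-4X_1^2,\dots,1-4X_n^2$. All its elements are squares modulo 2. So an integer polynomial positive on $[-\frac12,\frac12]^n$ has an integer Putinar representation if and only if it is a square modulo 2. The least uniform denominator is exactly 2.

### 5.3 Lower bounds

Both bounds below rest on the inequality $\|v\|_1\le\|v\|_2^2$ for integer vectors $v$.

**Theorem 5.5.**

1. *Let $M$ be generated by polynomials $1-X^{2\alpha}$, including all $1-X_i^2$. Then every uniform denominator exceeds $2^{n-2}$.*
2. *Let $M$ be finitely generated. Suppose that $S\supseteq J\times\{0\}^{n-1}$, where $J$ is $[-2,2]$ or a compact interval of length greater than 4. Then $M$ has no uniform denominator.*

*Proof.* (1) The polynomial $f:=1+\prod_i(1+X_i)$ is positive on $S=[-1,1]^n$. If $Nf\in M$, then $Nf=\sum s_i^2$ in $R_n$. Comparing constant coefficients gives $\sum\|s_i\|_2^2=2N$, where the norms are those of coefficient vectors. Evaluating at $(1,\dots,1)$ gives
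$$N(2^n+1)\le\sum\|s_i\|_1^2\le\sum\|s_i\|_2^4\le4N^2.$$

(2) Take $h$ of degree $e$ as in Lemma 5.3(2), or $h=x$ if $J=[-2,2]$. Define $V_j\in\mathbb Z[y]$ by $V_j(z+z^{-1})=z^j+z^{-j}$. For an odd integer $\nu=2k+1$, the zeros of $V_\nu-2$ are the numbers $y_j:=2\cos(2\pi j/\nu)$, $0\le j<\nu$. The polynomial $F:=2+V_1+\dots+V_k$ equals $\nu+1$ at $y_0=2$, and equals 1 at the other $y_j$. Since $S$ is compact,
$$f:=F(h(X_1))+K\Big(\big(V_\nu(h(X_1))-2\big)^2+X_2^2+\dots+X_n^2\Big)$$
is positive on $S$ for a large integer $K$.

Suppose that $Nf=\sum_is_i^2\gamma_i$, where $s_i\in A$ and each $\gamma_i$ is 1 or a generator of $M$. Set $X_1=x$ and $X_2=\dots=X_n=0$. Below, $c_1,\dots,c_4$ depend only on $h$, $J$ and the generators.

Put $u_i:=s_i\gamma_i$. The $\gamma_i$ are non-negative and bounded on $J$. Hence $\sum_iu_i(x)^2\le c_1NF(y_j)$ whenever $h(x)=y_j$.

As $h$ is monic, we can write $u_i=\sum_{a<e}x^au_{ia}(h)$ with $u_{ia}\in\mathbb Z[y]$. The Vandermonde matrix of the roots of $h-y$ has an inverse which is uniformly bounded for $y\in[-2,2]$. Therefore
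$$\sum_{i,a}u_{ia}(y_j)^2\le c_2NF(y_j)\qquad(0\le j<\nu).$$

Let $v_{ia}\in\mathbb Z^\nu$ be the coefficient vector of $u_{ia}(z+z^{-1})$ modulo $z^\nu-1$. The mean of $F(y_j)$ over $j$ is 2. Averaging and using Parseval's identity, we get
$$\sum_{i,a}|u_{ia}(2)|\le\sum_{i,a}\|v_{ia}\|_1\le\sum_{i,a}\|v_{ia}\|_2^2\le2c_2N.$$

Fix a root $x_0$ of $h-2$. Then $\sum_i|u_i(x_0)|\le c_3N$, and so
$$N(\nu+1)=\sum_{\gamma_i(x_0)>0}\frac{u_i(x_0)^2}{\gamma_i(x_0)}\le c_4N^2.$$
Thus $N\ge(\nu+1)/c_4$, and $\nu$ is arbitrary. ∎

**Corollary 5.6.** *Let $a>0$ with $a^2=p/q$, where $p,q$ are positive integers. Describe the cube $[-a,a]^n$ by the constraints $p-qX_i^2\ge0$, or the ball of radius $a$ by $p-qG_n\ge0$. In both cases a uniform denominator exists if and only if $a<2$. For the cube with $p=q=1$, the least one is $2^{n+O(\log n)}$.*

*Proof.* Combine Theorems 5.4 and 5.5. ∎

Three points remain open. A factor $O(n)$ separates our two bounds for $[-1,1]^n$. Intervals of length exactly 4 with non-integer endpoints are not covered. Finally, we have not proved a degree bound for integer Putinar representations comparable to Theorem 4.1.
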